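# The number of knots needed for a spline path through a sparse Poisson field of obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many knots a spline needs in order to join two points while avoiding a sparse random field of obstacles. The obstacles are discs of radius $r$ centered at a planar Poisson process of intensity $\lambda$, and the two points are at distance $b$. The path is the graph of a spline of fixed degree $p\ge2$ with equally spaced simple knots. Put $L=\log(1/(\lambda r^2))$. If $L\to\infty$ and $\lambda rb/L^2\to\infty$, the least number $K^*$ of B-splines that allows a crossing satisfies
$$\frac{2\lambda rb}{K^*}=L+\frac32\log L+\log\kappa_p+o_{\mathbb P}(1),$$
where $\kappa_p$ is given by the Mahler measures of two Eulerian polynomials. On the feasible side of this threshold, for long crossings with knots many mean free paths apart, we also find the excess length of the shortest spline to first order.

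Key words: B-splines, Boolean model, Eulerian polynomials, number of knots, path planning, sharp threshold.

## 1 Introduction

A vehicle that must travel smoothly between two points can have its path chosen from a space of splines. Dias, Garcia and Zambom [7] search the span of $K$ cubic B-splines for the shortest graph that avoids a family of discs. They enforce the constraint by a penalty and study consistency, for fixed $K$, when the centers are observed with noise. The number of knots is chosen by experiment: three or four interior knots were enough for their test fields. We ask how $K$ must depend on the density and the size of the obstacles, and how much length is lost when $K$ is small.

The standard model for a disordered field is the Poisson forest, or Boolean model. Karaman and Frazzoli [11] show that flight through it with bounded lateral speed has a critical forward speed, which they bound from both sides. Choudhury, Scherer and Bagnell [4] give lattice resolutions that guarantee an infinite collision-free trajectory. The closest results concern visibility. Calka, Michel and Porret-Blanc [3] prove a Gumbel law for the longest free ray from a point. In the notation of the abstract, this ray has length $(L+2\log L+O_{\mathbb P}(1))/(2\lambda r)$. Mu and Sapozhnikov [14] estimate the probability of reaching a large distance by a fixed number of straight segments, up to factors that depend on that number. In our problem the number of pieces is unbounded and consecutive pieces join smoothly. A constant factor per piece then moves the threshold, so it has to be computed exactly. We know of no earlier result of this precision for paths with an unbounded number of pieces.

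Let the spline have degree $p\ge2$ and $m$ knot intervals of length $h$. Let $\tau=2\lambda rh$ be the spacing in units of the mean free path. We work in the regime $\lambda r^2\to0$, $\tau\to\infty$, $m/\tau\to\infty$, with no upper bound on $m$. In this regime the problem is governed by the number
$$Z=\kappa_p\,\frac{\tau^{3/2}e^{-\tau}}{\lambda r^2},\qquad \kappa_3=0.6588\ldots$$
If $Z$ stays below and away from $1$, then with probability tending to one no spline joins the two points. If $Z$ stays above and away from $1$, then with probability tending to one some spline does, and the shortest has relative excess length
$$\frac{U}{2\tau}\,(1+o_{\mathbb P}(1)),\qquad\text{where }U\in(0,1)\text{ solves }Ue^{1-U}=Z^{-2}.$$

The proof counts the cells that the obstacles leave free in the space of coefficients. Counting cells by their lowest vertices, and the link with zonoids, are classical in stochastic geometry [10, 15]. Here the total positivity of B-splines turns the count into a Pfaffian, which can be evaluated. To show that the count gives the true threshold we use a second moment over oriented paths, in the spirit of [5], followed by oriented percolation [8]. The two transverse scales that occur, for the size of a cell and for the wandering of a path, already appear in [14].

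Section 2 sets up the problem and counts the cells. Section 3 shows that short splines do not exist when the count is small, and Section 4 constructs them when it is large. The main theorem is in Section 5. Section 6 applies it to noisy data.

## 2 A random optimization problem

Let $N$ be a Poisson process of intensity $\lambda$ in $\mathbb R^2$, and let $\Gamma$ be the union of the open discs of radius $r$ centered at its points. Let $A=(0,0)$ and $B=(b,0)$. Fix an integer $p\ge2$. For $m\ge1$ put $h=b/m$ and $K=m+p$. The space $\mathcal H_K$ consists of the $C^{p-1}$ functions on $[0,b]$ that are polynomials of degree at most $p$ on each $[ih,(i+1)h]$. We call $f\in\mathcal H_K$ *feasible* if:

1. $f(0)=f(b)=0$;
2. $\mathrm{Graph}(f)\cap\Gamma=\emptyset$.

Write $Q(f)=\int_0^b\sqrt{1+f'^2}$. Let $Q_K^*$ be the infimum of $Q$ over feasible $f$, with $Q_K^*=\infty$ if there is none. For $p=3$ this is the constrained problem that the penalty of [7] approximates.

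### 2.1 The parameters

The Eulerian polynomial $\mathcal A_d(z)$ counts the permutations of $d$ letters by descents. It is monic of degree $d-1$. Its zeros are simple and negative, and are permuted by $z\mapsto1/z$ [16]. Let $\mu_d$ be the Mahler measure of $\mathcal A_d/d!$, that is, $1/d!$ times the product of the moduli of the zeros outside the unit disc. Define
$$\nu=\sqrt{2\mu_{2p+2}},\qquad\gamma=\mu_{2p-1},\qquad\kappa_p=\frac12\sqrt{\frac{\pi\mu_{2p+2}}{\mu_{2p-1}}}.\tag{2.1}$$
With $\tau=2\lambda rh$ and $\Lambda=\lambda h^2=\tau^2/(4\lambda r^2)$,
$$Z=\kappa_p\frac{\tau^{3/2}e^{-\tau}}{\lambda r^2}=\nu\sqrt{\frac{2\pi}{\gamma}}\;\frac{\Lambda e^{-\tau}}{\sqrt\tau}.\tag{2.2}$$
For $u\in(0,1]$ put
$$\sigma=\Lambda\sqrt{u/\tau},\qquad Z_u=Z\sqrt{ue^{1-u}}=\nu\sigma\sqrt{\frac{2\pi e}{\gamma}}\;e^{-\tau-u/2}.\tag{2.3}$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$.

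We change coordinates by $(x,y)\mapsto(x/h,\lambda hy)$. The process, still called $N$, now has intensity one. The path becomes $g(t)=\lambda hf(ht)$ on $[0,m]$, and $f'=g'/\Lambda$. Each obstacle has vertical semi-axis $\tau/2$ and horizontal semi-axis $\varepsilon=r/h=\tau/(2\Lambda)$. With $F(y)=\sqrt{1+y^2}-1$, set
$$\mathcal E(g)=\tau\int_0^mF(g'/\Lambda)\,dt=\tau m\,\frac{Q(f)-b}{b}.\tag{2.4}$$

Let $B_j$ be the cardinal B-spline of degree $p$ with support $[j,j+p+1]$, and $\tilde B_j$ the one of degree $p-1$ with support $[j,j+p]$. Write $g_\theta=\sum_{j=-p}^{m-1}\theta_jB_j$. The interval $I_i=[i,i+1]$ *involves* the coordinates $\theta_{i-p},\dots,\theta_i$. We use the following standard facts [1, 12, 16].

**(B1)** $B_j\ge0$, $\sum_jB_j=1$, $\int B_j=1$, and $g_\theta'=\sum_j(\theta_j-\theta_{j-1})\tilde B_j$.

**(B2)** The B-splines that do not vanish on $I_i$ form a basis of the polynomials of the same degree there. Hence $\max_{i-p\le j\le i}|\theta_j|$, $\sup_{I_i}|g_\theta|$ and $\int_{I_i}|g_\theta|$ are comparable, and they bound $|g_\theta'|$ and $|g_\theta''|$ on $I_i$ up to a constant. For a polynomial $P$ of degree at most $p$ on $I_i$, we have $|P|\ge\frac12\sup|P|$ on a set of measure at least $c$. By the Remez inequality, the set $\{|P|\le s\}$ has measure at most $C(s/\sup|P|)^{1/p}$.

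**(B3)** $\det(B_j(t_i))_{i,j=1}^d\ge0$ whenever $t_1<\dots<t_d$.

**(B4)** The coefficient of $z^k$ in $\mathcal A_d(z)/d!$ is the probability that a sum of $d$ independent uniform variables on $[0,1]$ lies in $(k,k+1)$. It is also the value at $k+1$ of the cardinal B-spline of degree $d$ supported on $[0,d+1]$.

The first lemma replaces discs by vertical slits.

**Lemma 2.1** *Let $g\in C^1[0,m]$, let $(w,v)$ be the center of an obstacle with $w\in[0,m]$, and let $s\ge0$.*

*(a) If $|g'|\le s\Lambda$ on $[w-\varepsilon,w+\varepsilon]\cap[0,m]$ and $|g(w)-v|\ge\frac\tau2\sqrt{1+s^2}$, then the graph avoids the obstacle.*

*(b) If $[w-\varepsilon,w+\varepsilon]\subset[0,m]$, $|g'|\ge s\Lambda$ there, and the graph avoids the obstacle, then $|g(w)-v|\ge\frac\tau2\sqrt{1+s^2}$.*

**Proof.** Return to the original coordinates. For (a), the Cauchy–Schwarz inequality gives, for $|x-w|\le r$,
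$$|f(x)-v|\ge r\sqrt{1+s^2}-s|x-w|\ge\sqrt{r^2-(x-w)^2}.$$
Part (b) is clear for $s=0$. For $s>0$ we may assume, after reflections, that the graph passes above the disc and that $f'\ge s$. At $x=w-rs/\sqrt{1+s^2}$ we have $f(x)\ge v+r/\sqrt{1+s^2}$. Therefore $f(w)\ge f(x)+s(w-x)\ge v+r\sqrt{1+s^2}$. $\square$

### 2.2 Two determinants

If $\mathbf v$ is an integrable $\mathbb R^d$-valued function on a measure space, the zonoid $\{\int\psi\mathbf v:0\le\psi\le1\}$ has volume $\frac1{d!}\int|\det(\mathbf v(t_1),\dots,\mathbf v(t_d))|\,dt_1\cdots dt_d$; see [15]. Let $\mathcal Z_d$ be the zonoid of $(B_1,\dots,B_d)$ on $\mathbb R$, and let $V_d$ be its volume.

**Lemma 2.2** *$V_d^{1/d}\to\nu$ as $d\to\infty$.*

**Proof.** Since $\mathcal Z_{d+1}\subset\mathcal Z_d\times[0,1]$, the sequence $V_d$ is nonincreasing, so we may take $d$ even. By (B3) and de Bruijn's formula [2],
$$V_d=\int_{t_1<\dots<t_d}\det(B_j(t_i))\,dt=\mathrm{Pf}(\alpha_{jk}),\qquad\alpha_{jk}=\iint\mathrm{sgn}(t-s)B_j(s)B_k(t)\,ds\,dt.$$
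The adjugate of a skew-symmetric matrix of even order is skew-symmetric. Adding $1$ to every entry therefore leaves the determinant unchanged, and $V_d^2=\det(\alpha_{jk}+1)$.

Let $S$ be a sum of $2p+2$ independent uniform variables. Then $\alpha_{jk}+1=2\,\mathbb P(S<p+1+k-j)$. By (B4) this equals $2\mathsf h_{p+k-j}/(2p+2)!$, where $\mathsf h_l=0$ for $l<0$ and
$$\sum_{l\ge0}\mathsf h_lz^l=\frac{\mathcal A_{2p+2}(z)}{1-z}=\frac{\prod_{i=1}^{2p+1}(1+x_iz)}{1-z}.$$
Here $x_1>\dots>x_{p+1}=1>\dots>x_{2p+1}>0$ are the moduli of the zeros.

We now follow a standard route for rational Toeplitz symbols (compare [6]). The two Jacobi–Trudi identities for a rectangular partition [13] give
$$\det(\mathsf h_{p+k-j})_{d\times d}=\det(\mathsf e_{d+k-j})_{p\times p},\qquad\text{where}\quad\sum_{l\ge0}\mathsf e_lz^l=\frac{1+z}{\prod_i(1-x_iz)}.$$
By partial fractions, $\mathsf e_l=\sum_ic_ix_i^l$ with every $c_i\ne0$. For $d\ge p$, the Cauchy–Binet formula writes the last determinant as a sum over $p$-element sets $I$. The term of $I$ is $\prod_{i\in I}c_ix_i^d$ times two nonzero Vandermonde determinants that do not depend on $d$. The set $I=\{1,\dots,p\}$ strictly dominates. Hence $V_d^2$ is asymptotic to a positive constant times $\big(2x_1\cdots x_p/(2p+2)!\big)^d=\nu^{2d}$. $\square$

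Let $\mathbf G_d=(\int\tilde B_j\tilde B_k)$ and $\mathbf G_d'=(\int B_j'B_k')$, with $1\le j,k\le d$. These are Toeplitz matrices. By (B4), the symbol of the first is $|\mathcal A_{2p-1}(z)|/(2p-1)!$ on $|z|=1$. By (B1), the symbol of the second is $|1-z|^2$ times that of the first. Szegő's theorem [9] states that, for a nonnegative integrable symbol, the $d$th root of the determinant converges to the geometric mean of the symbol. Thus
$$(\det\mathbf G_d)^{1/d}\to\gamma,\qquad(\det\mathbf G_d')^{1/d}\to\gamma.\tag{2.5}$$

For $d\ge p$ and $z\in\mathbb R^d$, put $y_z=\sum_{j=1-p}^{d-p}z_j\tilde B_j$ and
$$\Upsilon_d(\beta,T)=\int_{\mathbb R^d}\exp\Big(-\beta T\int_0^{d-p+1}F\big(y_z(t)/\sqrt T\big)\,dt\Big)\,dz.$$

**Lemma 2.3** *For every $\eta>0$ there are $\omega>0$ and $C_\eta$ such that $\Upsilon_d(\beta,T)\le C_\eta\big(e^\eta\sqrt{2\pi/\gamma}\big)^d$ for all $d\ge p$, $\beta\ge1-\omega$ and $T\ge1/\omega$.*

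**Proof.** The integral is finite by (B2). The quantity $TF(y/\sqrt T)$ increases with $T$ to $y^2/2$. So $\Upsilon_d$ decreases in both arguments, and as $\beta\uparrow1$ and $T\uparrow\infty$ it tends to $(2\pi)^{d/2}(\det\tilde{\mathbf G}_d)^{-1/2}$. Here $\tilde{\mathbf G}_d$ is the Gram matrix of the $\tilde B_j$ on $[0,d-p+1]$.

The matrix $\mathbf G_d-\tilde{\mathbf G}_d$ is positive semidefinite of rank at most $2p-2$, and both $\mathbf G_d$ and $\tilde{\mathbf G}_d$ have spectrum in $[c,1]$. Interlacing gives $\det\tilde{\mathbf G}_d\ge c^{2p-2}\det\mathbf G_d$. By (2.5), we can choose $d_0$ and then $\omega\le1/2$ so that the bound holds with constant $1$ for $d_0\le d\le2d_0$.

For larger $d$, split the variables into consecutive groups with sizes in $[d_0,2d_0]$. Discard from the inner integral the unit intervals that involve two groups. This increases $\Upsilon_d$ and makes it factorize. The finitely many values $d<d_0$ are absorbed in $C_\eta$. $\square$

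### 2.3 Counting the free cells

Let $I$ be an interval with integer endpoints, and let $\rho$ be a positive bounded measurable function on $I$. Call $\theta$ *$\rho$-free on $I$* if $|g_\theta(w)-v|\ge\rho(w)$ for all $(w,v)\in N$ with $w\in I$.

Consider a box in which $d$ consecutive coordinates range over $[a_j,a_j+M]$ and the others are fixed. Group its $\rho$-free vectors according to the set of points of $N$ that the graph passes above. Each nonempty group is a compact convex polytope, which we call a *cell*. Let $X$ be the number of cells.

**Lemma 2.4** *We have $\mathbb EX\le e^{-2\int_I\rho}(M+C)^dV_d$. If the $d$ corresponding B-splines are supported in $I$, then also $\mathbb EX\ge e^{-2\int_I\rho}M^dV_d$.*

**Proof.** Both bounds come from the identity
$$\mathbb EX=e^{-2\int_I\rho}\sum_S\frac{M^{|S|}}{|S|!}\int_{I^{|S|}}\big|\det(B_j(t_i))_{j\in S}\big|\,dt,\tag{2.6}$$
where $S$ runs over the subsets of the $d$ variable indices.

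The ordinates of $N$ have densities. So almost surely the constraints that are active at any point of a cell have linearly independent normals. Each vertex thus lies in the relative interior of a face of the box, with variable coordinates $S$, and on $|S|$ hyperplanes $g_\theta(t_i)=v_i\pm\rho(t_i)$.

By Fubini's theorem we can fix $\zeta\in\mathbb R^d$ with the following property. For every $S$, and almost every $(t_i)$ with nonzero determinant, all the coefficients of $\zeta$ in the corresponding basis of normals are nonzero. Each cell then has a unique vertex minimizing $\langle\zeta,\cdot\rangle$, characterized by $\zeta$ being a positive combination of the inward normals.

Given $S$ and $(t_i)$, exactly one choice of signs has this property. The signs select one of the two facets for each $j\notin S$, and one of the two hyperplanes for each $i$. For this choice, the substitution $(v_i)\mapsto(\theta_j)_{j\in S}$ has Jacobian $|\det(B_j(t_i))_{j\in S}|$. The vertex is free of the remaining points with probability $e^{-2\int_I\rho}$. The multivariate Mecke formula gives (2.6).

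The term with $|S|=d$ gives the lower bound. For the upper bound, replace $I$ by $\mathbb R$ in the integrals. By the zonoid volume formula, the sum becomes the volume of $M\mathcal Z_d+[0,1]^d$. The support function of $\mathcal Z_d$, once centered, is $\frac12\int|\sum_j\theta_jB_j|$, which is at least $\frac c2\sum_j|\theta_j|$ by (B2). So $\mathcal Z_d$ contains a translate of $[0,c]^d$, and $M\mathcal Z_d+[0,1]^d$ lies in a translate of $(M+1/c)\mathcal Z_d$. $\square$

## 3 Too few knots

**Theorem 3.1** *For every $\eta>0$ there are $\omega>0$ and $C_\eta$ such that, whenever $\lambda r^2\le\omega$, $\tau\ge1/\omega$ and $m\ge1$,*
$$\mathbb P(Q_K^*<\infty)\le C_\eta\,\tau\,(\Lambda/\sqrt\tau)^{p-1}(e^\eta Z)^m.\tag{3.1}$$
*If moreover $u\in(0,1)$ and $\sigma\ge\tau/\omega$, then*
$$\mathbb P\Big(Q_K^*-b<\frac{ub}{2\tau}\Big)\le C_\eta\,\tau\,\sigma^{p-1}(e^\eta Z_u)^m.\tag{3.2}$$

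**Proof.** We prove the two bounds together, taking $u=1$ for (3.1). In that case $\sigma=\tau^{3/2}/(4\lambda r^2)\ge\tau/\omega$ for small $\omega$. Below, $o(1)$ refers to $\omega\to0$ and is uniform in $m$ and $u$.

Put $M=\tau$ and tile $\mathbb R^{m+p}$ by boxes $a+[0,M]^{m+p}$. The function $F$ is convex, $F(y)\le y^2/2$, and $F(sy)\le s^2F(y)$ for $s\ge1$. These properties give
$$F(x+y)\le(1+s)F(x)+y^2/s\qquad(0<s\le1).$$
If $\theta$ and $\theta'$ lie in the same box, then $|g_\theta'-g_{\theta'}'|\le2M$. Taking $s=M/\sigma$, we obtain
$$\mathcal E(g_\theta)\le(1+o(1))\,\mathcal E(g_{\theta'})+o(um).\tag{3.3}$$

Fix a box. Put $y=g_a'/\Lambda$ and $Y_i=\sup_{I_i}|y|$. On $[i+\varepsilon,i+1-\varepsilon]$ define
$$s(t)=\big(|y(t)|-C\varepsilon Y_i-2M/\Lambda\big)_+,$$
and put $s(t)=0$ elsewhere. If $C$ is large enough, every $\theta$ in the box has $|g_\theta'|\ge s(t)\Lambda$ within distance $\varepsilon$ of $t$. By Lemma 2.1(b), a feasible $\theta$ in the box is $\rho$-free on $[0,m]$ for $\rho=\frac\tau2\sqrt{1+s^2}$. Where $s=0$, this says only that the graph misses the vertical diameters of the obstacles.

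On $[0,Y_i]$ the function $F$ is Lipschitz with constant $\min(1,Y_i)$. Also $\int_{I_i}F(y)\ge cY_i\min(1,Y_i)$ by (B2). Hence
$$\int_{I_i}F(s)\ge(1-C\varepsilon)\int_{I_i}F(y)-2M/\Lambda.$$
Since $\tau M/\Lambda=4\lambda r^2$, it follows that
$$2\int_0^m\rho\ge\tau m+\beta\,\mathcal E(g_a)-o(m),\qquad\beta=1-C\varepsilon=1-o(1).$$
By Lemmas 2.2 and 2.4, the box contains a feasible vector with probability at most
$$C_\eta M^{m+p}\nu^m\exp\big(-\tau m-\beta\,\mathcal E(g_a)+\eta m/4+o(m)\big).\tag{3.4}$$

For (3.2), by (2.4) and (3.3), only the boxes with $\mathcal E(g_a)\le(1+o(1))um/2$ matter. For these boxes,
$$-\beta\,\mathcal E(g_a)\le-\beta\,\mathcal E(g_a)/u+(1-u)m/2+o(m).$$
When $u=1$ this inequality holds for every box.

Furthermore, only the boxes that meet $\{g_\theta(0)=0\}$ matter, and these lie in $\{|g_\theta(0)|\le M\}$. By (3.3), the sum of $M^{m+p}e^{-\beta\mathcal E(g_a)/u}$ over them is at most
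$$e^{o(m)}\int_{|g_\theta(0)|\le M}e^{-(1-o(1))\mathcal E(g_\theta)/u}\,d\theta=e^{o(m)}\,2M\sigma^{m+p-1}\,\Upsilon_{m+p-1}\big(1-o(1),\tau/u\big).$$
Here we took $g_\theta(0)$ and $z_j=(\theta_j-\theta_{j-1})/\sigma$ as new variables. Now sum (3.4), apply Lemma 2.3 with $\eta/4$, and use (2.3). $\square$

## 4 Enough knots

In this section we follow a sequence of parameters such that, for some fixed $\delta>0$,
$$\lambda r^2\to0,\qquad\tau\to\infty,\qquad m/\tau\to\infty,\qquad e^{3\delta}\le Z_u=O(1).\tag{4.1}$$
The number $u\in(0,1]$ may vary along the sequence. By (2.3), $\sigma$ is of exact order $e^\tau$, and $\Lambda\ge\sigma\sqrt\tau$. Constants may now depend on the bounds in (4.1). All estimates are for large $\tau$ and are uniform in the choices made below. Put
$$\ell=\lceil\tau^{1/4}\rceil,\quad M=\tau^{p+2},\quad M_1=M+\tau^{p+1},\quad n=\lceil e^{\tau/8}\rceil,\quad D=10\sigma\ell.$$
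We repeatedly use $\tau^{O(1)}=e^{o(\ell)}$ and $\tau^{O(\ell)}=e^{o(\tau)}$.

### 4.1 Routes

Cut $[0,m]$ at integers into an even number of *stages*, whose lengths $m_0$ satisfy $m_0\le\tau^2$ and $m_0/\tau\to\infty$. Cut each stage at integers $x_0<\dots<x_J$ into *blocks* $[x_{k-1},x_k]$ of lengths $\ell_k\in[\ell,2\ell]$.

The *state* at an integer $x$ is $(\theta_{x-p},\dots,\theta_{x-1})$. Block $k$ involves the states at its two ends and $d_k=\ell_k-p$ *inner* coordinates. The B-splines of the inner coordinates are supported in the block.

The *port* at $(x,H)$ is the set of states at $x$ of the $2n^2$ affine functions
$$t\mapsto H+2s\tau^{p+1}(t-x),\qquad s=1,\dots,2n^2.$$
The $j$th coefficient of an affine function is its value at $j+(p+1)/2$. Since $p\ge2$, these states are distinct. Their coordinates are $H+o(\sigma)$, and corresponding coordinates of two of them are either equal or at least $\tau^{p+1}$ apart.

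Fix a stage, and ports at $(x_0,H)$ and $(x_J,H')$ with $|H-H'|=D$. Let $S$ and $S'$ be sets of $n$ states from the two ports. Let $\bar g$ be the affine function through $(x_0,H)$ and $(x_J,H')$, with coefficients $\bar a_j$. Its slope is $o(\sigma)$. A *route* from $S$ to $S'$ is a coefficient vector $a$ for the stage such that:

1. its states at $x_0$ and $x_J$ belong to $S$ and $S'$;
2. $a_j-\bar a_j\in M_1\mathbb Z\cap[0,\sigma]$ for the coordinates of the other states;
3. $a_j-\bar a_j\in M_1\mathbb Z$ for the inner coordinates of each block $k$, and $\int\big(\sum_{j\text{ inner}}(a_j-\bar a_j)B_j'\big)^2\le\sigma^2\ell_k$.

In a uniformly chosen route, the states and the groups of inner coordinates are independent.

For $k<J$, let $N_k$ be the number of choices for the inner coordinates of block $k$ together with its right state. The ellipsoid in condition 3 has volume $\big(\sigma\sqrt{2\pi e/\gamma}\big)^{d_k}e^{o(\ell)}$ by (2.5). A lattice cube of side $M_1$ has diameter $O(M_1\sqrt\ell)=o(\sigma\sqrt\ell)$ in the norm of this ellipsoid. Therefore
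$$N_k=\Big(\frac\sigma M\sqrt{\frac{2\pi e}\gamma}\Big)^{\ell_k}e^{o(\ell)}.\tag{4.2}$$

The *box* of block $k$ keeps the two states of $a$ fixed and lets each inner coordinate range over $[a_j,a_j+M]$. The states contribute to $g_a-\bar g$ only on the first $p$ and last $p$ unit intervals of the block, with coefficients of modulus at most $\sigma$. By condition 3 and (B2), every $\theta$ in the box therefore satisfies, on the block,
$$\int g_\theta'^{\,2}\le(1+o(1))\sigma^2\ell_k,\qquad|g_\theta-\bar g|\le3\sigma\ell,\qquad|g_\theta'|+|g_\theta''|\le C\sigma\ell.\tag{4.3}$$
Also $|a_j-\bar a_j|\le C\sigma\ell$. Define
$$\rho_a=\frac\tau2\sqrt{1+(g_a'/\Lambda)^2}+\frac1\tau.$$
By (4.3),
$$\frac\tau2\le\rho_a\le\tau,\qquad2\int_{x_{k-1}}^{x_k}\rho_a\le\ell_k\Big(\tau+\frac u2+o(1)\Big).\tag{4.4}$$

Let $O_k(a)$ be the event that the box of block $k$ contains a vector that is $\rho_a$-free on the block. For a given route these events are independent. The route is *open* if all of them occur. In that case the free vectors fit together into one spline, because the states are fixed.

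In the next two lemmas, integrals are over block $k$.

**Lemma 4.1** *We have $\mathbb P(O_k(a))\ge\frac12e^{-2\int\rho_a}M^{d_k}V_{d_k}\ge e^{-2\int\rho_a}$. Consequently $N_k\,\mathbb P(O_k(a))\ge e^{2\delta\ell_k}$ for $k<J$.*

**Proof.** Let $X$ be the number of cells, and divide the box into at most $(2M)^{d_k}$ cubes of side at most $1$. Splines in different cells differ by at least $\tau$ at some point. So each cube meets at most one cell, and $X\le(2M)^{d_k}$.

If a cube contains a free vector and $g$ is the spline at its lowest corner, then the tube $\{(t,v):|v-g(t)|<\rho_a(t)-1\}$ over the block contains no point of $N$. If $X\ge2$, two such tubes are empty, and their splines satisfy $\sup|g-\tilde g|\ge\tau-2$. By (B2), the union of these tubes has area at least $2\int\rho_a-2\ell_k+c\tau$. Hence
$$\mathbb E[X;X\ge2]\le(2M)^{3d_k}e^{2\ell_k-c\tau}e^{-2\int\rho_a}=o(1)\,e^{-2\int\rho_a}.$$
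Now use $\mathbb P(X\ge1)\ge\mathbb EX-\mathbb E[X;X\ge2]$ and Lemma 2.4. Lemma 2.2 gives $M^{d_k}V_{d_k}=(M\nu)^{\ell_k}e^{o(\ell)}\to\infty$, and the first assertion follows. Together with (4.2), (4.4) and (2.3), it gives $N_k\,\mathbb P(O_k(a))\ge Z_u^{\ell_k}e^{-o(\ell)}$. $\square$

### 4.2 Pairs of routes

Let $a$ and $a'$ be two routes from $S$ to $S'$. A coordinate $j$ is *equal* if $a_j=a_j'$, and *close* if $|a_j-a_j'|<e^{\tau/2}$. A unit interval is *shared* if all the coordinates it involves are equal. Let $s_k$ be the number of shared intervals in block $k$. The block is *far* if each of its unit intervals involves a coordinate that is not close. Put
$$R_k=\frac{\mathbb P(O_k(a)\cap O_k(a'))}{\mathbb P(O_k(a))\,\mathbb P(O_k(a'))}.$$

**Lemma 4.2** *We always have $R_k\le e^{\tau s_k+o(\tau)}$. If block $k$ is far, then $R_k\le1+e^{-c\tau}$.*

**Proof.** If both events occur, one tube from each box, as in the previous proof, is empty. Fix such a pair of tubes, with splines $g$ and $\tilde g$. Over the shared intervals they overlap in area at most $\tau s_k+O(\ell)$, by (4.4).

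On any other unit interval, some coefficient of $g-\tilde g$ has modulus at least $\tau^{p+1}$. By (B2), the set where $|g-\tilde g|\le2\tau$ has measure at most $C/\tau$ there, so the overlap has area at most $C$. Summing over the pairs of tubes gives
$$\mathbb P(O_k(a)\cap O_k(a'))\le(2M)^{2d_k}\exp\Big(-2\int\rho_a-2\int\rho_{a'}+\tau s_k+C\ell\Big).$$
The first claim now follows from Lemma 4.1.

The event $O_k(a)$ depends only on the points of $N$ within vertical distance $M+\tau$ of the graph of $g_a$. It is preserved when points are deleted. If the block is far, (B2) shows that the regions of $a$ and $a'$ overlap in area
$$\varpi\le C\ell M\,(Me^{-\tau/2})^{1/p}.$$
Let $\bar O$ and $\bar O'$ be the two events evaluated after deleting all points in the overlap. They are independent and contain the original events. Also $\mathbb P(O_k(a))\ge e^{-\varpi}\,\mathbb P(\bar O)$, and likewise for $a'$. Hence $R_k\le e^{2\varpi}$. $\square$

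**Lemma 4.3** *With probability $1-o(1)$, some route from $S$ to $S'$ is open.*

**Proof.** Let $W$ be the average over all routes of $\mathbf 1\{a\text{ open}\}/\mathbb P(a\text{ open})$. Then $\mathbb EW=1$ and $\mathbb EW^2=\mathsf E\prod_kR_k$, where $\mathsf E$ averages over two independent uniform routes. Since $\mathbb P(W>0)\ge1/\mathbb EW^2$, it suffices to show that $\mathbb EW^2\le1+o(1)$.

Put $X_k=R_k\mathbf 1\{\text{block }k\text{ is not far}\}$, so that $R_k\le(1+e^{-c\tau})(1+X_k)$. For an integer interval $I\subset\{1,\dots,J\}$, let $w(I)=\mathsf E\prod_{k\in I}X_k$. Runs of blocks that are separated by at least one block depend on independent coordinates. Expanding the product therefore gives
$$\mathbb EW^2\le(1+e^{-c\tau})^J\exp\sum_Iw(I).\tag{4.5}$$

Let $\chi_k=1$ if the two routes have the same state at $x_k$, and $\chi_k=1/n$ otherwise. Each state is uniform on at least $n$ values, so $\mathsf E\chi_k\le2/n$. Let $\mathcal F_k$ be generated by the coordinates $j<x_k$ of both routes. We claim that
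$$\mathsf E[X_k\chi_k\mid\mathcal F_{k-1}]\le e^{-\delta\ell_k}\chi_{k-1}\qquad(k<J).\tag{4.6}$$

Call the coordinates $x_{k-1}\le j<x_k$ *new*. They correspond one to one to the unit intervals $I_j$ of the block. By (4.2), their law is at most $(C\ell)^{2\ell}=e^{o(\tau)}$ times the product of the uniform laws on $\bar a_j+(M_1\mathbb Z\cap[-C\sigma\ell,C\sigma\ell])$.

Label each new coordinate as equal, close but not equal, or not close. There are $e^{o(\tau)}$ labelings. A labeling with $q$ coordinates of the first kind and $q'$ of the second has probability at most $e^{-\tau q-\tau q'/2+o(\tau)}$.

Call a close new coordinate $j$ *wasted* if $I_j$ is not shared. If $I_j$ is shared, then $j$ is equal. By Lemma 4.2, each labeling therefore contributes at most $e^{o(\tau)}$ to the conditional mean of $X_k$. The labelings with a wasted coordinate contribute at most $e^{-\tau/2+o(\tau)}$ in total.

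Suppose now that the block is not far and no coordinate is wasted. There is a close new coordinate, and for every such $j$ the coordinates $j-p,\dots,j$ are equal. Hence the states at $x_{k-1}$ agree, and the close new coordinates form an initial segment on which the routes coincide. There are two cases.

* The segment contains all the new coordinates. Given $a$, this has probability $1/N_k$, and then $R_k=1/\mathbb P(O_k(a))$. By Lemma 4.1, the contribution is at most $e^{-2\delta\ell_k}$.
* The segment omits the last new coordinate. Then $\chi_k=1/n$, and the contribution is at most $e^{o(\tau)}/n$.

The left side of (4.6) is thus at most
$$e^{-\tau/2+o(\tau)}+\mathbf 1\{\chi_{k-1}=1\}\big(e^{-2\delta\ell_k}+e^{o(\tau)}/n\big).$$
Since $\ell_k=o(\tau)$ and $n=\lceil e^{\tau/8}\rceil$, this proves (4.6).

Iterating (4.6), and using $\chi_k\ge1/n$ and $\mathsf E\chi_k\le2/n$, we obtain
$$w(I)\le2\exp\Big(-\delta\sum_{k\in I}\ell_k\Big)\qquad\text{if }J\notin I.$$
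Reading the stage from right to left gives the same bound if $1\notin I$.

It remains to treat $I=\{1,\dots,J\}$. The number $s_J$ exceeds the number of equal inner coordinates of block $J$ by at most $p$. The labeling bound, applied to these coordinates, gives $\mathsf E[X_J\mid\mathcal F_{J-1}]\le e^{p\tau+o(\tau)}$. Altogether,
$$\sum_Iw(I)\le2J\sum_{i\ge1}e^{-\delta\ell i}+2e^{p\tau+o(\tau)-\delta(m_0-2\ell)}.$$
This tends to $0$, because $J\le\tau^2$ and $m_0/\tau\to\infty$. The lemma follows from (4.5). $\square$

### 4.3 Joining the stages

**Theorem 4.1** *Under (4.1), with probability tending to one,*
$$Q_K^*-b\le(1+o(1))\,\frac{ub}{2\tau}.$$

**Proof.** Let $0=t_0<\dots<t_{2k_0}=m$ be the endpoints of the stages. To each site $(k,i)$ with $k+i$ even, attach the port at $(t_k,iD)$. A state in this port is *reached* if a chain of open routes, with matching end states, joins it to the port of $(0,0)$. All the states of that first port count as reached. A site is *rich* if at least $n$ of its states are reached.

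Given the points of $N$ to the left of $t_k$, choose a set $S_{k,i}$ of $n$ states in each port of column $k$, using reached states when the site is rich. Call $(k,i)$ *good* if, for each of the two signs, open routes join $S_{k,i}$ to at least $n$ states of the port of $(k+1,i\pm1)$. Otherwise call it *bad*. Both successors of a rich good site are rich.

Split a target port into $2n$ groups of $n$ states. By Lemma 4.3, the expected fraction of groups that are not joined to $S_{k,i}$ is $o(1)$. By Markov's inequality, each site is bad with conditional probability at most some $\alpha=o(1)$, given the points to its left.

By (4.3), the status of $(k,i)$ depends in addition only on the points over $[t_k,t_{k+1}]$ at heights within $3D/2$ of $iD$. Sites of one column that are not adjacent are therefore conditionally independent. Conditioning column by column, we find that any $j$ given sites are all bad with probability at most $\alpha^{j/2}$.

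We apply the usual contour argument [8]. The sites on oriented paths from $(0,0)$ to $(2k_0,0)$ form a square, which we draw with the two steps pointing east and north. Suppose that $(2k_0,0)$ cannot be accessed from $(0,0)$ by steps that leave good sites. Then a self-avoiding dual contour, of some length $j$, separates it from the accessible sites. This contour runs from the west or north side to the south or east side, and it starts within distance $O(j)$ of one of the two corners. At least half of its steps go east or south, and each such step crosses an edge that leaves a bad site. The contour thus specifies at least $j/4$ bad sites. The probability of this event is at most
$$\sum_{j\ge1}Cj\,3^j\alpha^{j/8}=o(1),$$
uniformly in $k_0$.

So, with probability $1-o(1)$, the site $(2k_0,0)$ is rich. We then have a spline $g$ with $g(0)=g(m)=0$ that satisfies (4.3) and is $\rho_a$-free on every block, where $a$ is the route used there. For $|t-w|\le\varepsilon$,
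$$\frac{|g'(t)-g_a'(w)|}{\Lambda}\le\frac{C(M+\varepsilon\sigma\ell)}{\Lambda}\le\tau^{-2}.$$
This holds across the ends of the blocks as well, because $g'$ is continuous. By Lemma 2.1(a) and the term $1/\tau$ in $\rho_a$, the graph avoids all the obstacles centered over $[0,m]$.

In the original coordinates, the slopes are at most $C\ell/\sqrt\tau=o(1)$. Any other disc that meets the graph therefore has its center within $3r$ of $A$ or $B$. Such a disc exists with probability $O(\lambda r^2)=o(1)$. Finally, (4.3) gives
$$\mathcal E(g)\le\frac{\tau}{2\Lambda^2}\int_0^mg'^{\,2}\le(1+o(1))\frac{um}2,$$
and we conclude by (2.4). $\square$

## 5 The threshold and the shortest path

For $Z>1$, let $U(Z)$ be the unique solution in $(0,1)$ of $Ue^{1-U}=Z^{-2}$. The two preceding sections combine to give the main result.

**Theorem 5.1** *Fix $p\ge2$, and let the parameters vary so that*
$$\lambda r^2\to0,\qquad\tau\to\infty,\qquad m/\tau\to\infty.\tag{5.1}$$

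*(a) If $\limsup Z<1$, then $\mathbb P(Q_K^*<\infty)\to0$.*

*(b) If $\liminf Z>1$, then $\mathbb P(Q_K^*<\infty)\to1$ and*
$$\frac{Q_K^*-b}{b}=\frac{U(Z)}{2\tau}\,\big(1+o_{\mathbb P}(1)\big).$$

**Proof.** In case (a), (2.2) gives $\Lambda/\sqrt\tau\le Ce^\tau$. The factor in front of $(e^\eta Z)^m$ in (3.1) is thus $e^{O(\tau)}=e^{o(m)}$. Take $\eta$ small.

In case (b), $U=U(Z)$ stays bounded away from $1$. For small fixed $s>0$, put $u_\pm=(1\pm s)U$. Then
$$Z_{u_\pm}^2=(1\pm s)e^{\mp sU}.$$
So $Z_{u_-}$ stays in a compact subset of $(0,1)$, and $Z_{u_+}$ stays in a compact subset of $(1,\infty)$. For both choices, $\sigma$ is of order $e^\tau$. Apply (3.2) with $u_-$ and Theorem 4.1 with $u_+$, and let $s\downarrow0$. $\square$

If $Z\to\infty$, then $U(Z)\sim1/(eZ^2)$, and part (b) becomes
$$\frac{Q_K^*-b}{b}=\frac{(\lambda r^2)^2\,e^{2\tau}}{2e\,\kappa_p^2\,\tau^4}\,\big(1+o_{\mathbb P}(1)\big).$$
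The excess length thus grows exponentially with the knot spacing. As $Z$ decreases to $1$, the relative excess approaches $1/(2\tau)$, which is still small. The last feasible splines disappear while they are nearly straight.

Let $K^*$ be the least $K$ for which a feasible spline exists. The spaces $\mathcal H_K$ are not nested, so every smaller $K$ has to be excluded.

**Corollary 5.1** *Fix $p\ge2$ and put $L=\log(1/(\lambda r^2))$. If $L\to\infty$ and $\lambda rb/L^2\to\infty$, then*
$$\frac{2\lambda rb}{K^*}=L+\frac32\log L+\log\kappa_p+o_{\mathbb P}(1).$$

**Proof.** Put $T=2\lambda rb=m\tau$. Let $\tau_c$ be the larger value of $\tau$ at which $Z=1$. Then
$$\tau_c=L+\tfrac32\log L+\log\kappa_p+o(1).$$
Fix $s>0$. For $m=\lceil T/(\tau_c-s)\rceil$ we have $\tau=\tau_c-s+o(1)$, $Z\to e^s$ and $m/\tau\to\infty$. By Theorem 5.1(b), this $m$ admits a feasible spline with probability tending to one.

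If instead $\tau=T/m\ge\tau_c+s$, then $\log Z\le-(\tau-\tau_c)/2$ and $m(\tau-\tau_c)\ge sT/(\tau_c+s)$. There are at most $T$ such values of $m$, and for them $\Lambda\le T^2e^L$. Summing (3.1) with $\eta=s/4$ bounds the probability that any of them admits a feasible spline by
$$C_\eta T^{2p}e^{pL}\exp\Big(-\frac{sT}{4(\tau_c+s)}\Big).$$
This tends to $0$ because $T/L^2\to\infty$. Hence $T/(K^*-p)-\tau_c\to0$ in probability. Replacing $K^*-p$ by $K^*$ changes the ratio by $O_{\mathbb P}(L^2/T)$. $\square$

Table 5.1 evaluates (2.1) for the two lowest degrees. The degree of the spline affects only the third term of the expansion.

| $p$ | $\mu_{2p-1}$ | $\mu_{2p+2}$ | $\kappa_p$ | $\log\kappa_p$ |
|---|---|---|---|---|
| 2 | 0.6220 | 0.3231 | 0.6387 | −0.448 |
| 3 | 0.4491 | 0.2482 | 0.6588 | −0.417 |

Table 5.1: The constants for quadratic and cubic splines.

## 6 Noisy data

Suppose that each center is read several times, with independent Gaussian errors of a common known covariance proportional to the identity. The confidence ellipses of [7] are then discs of a common deterministic radius $\varrho$ around the sample means. The planner of [7], with its penalty replaced by the constraint, avoids discs of radius $r+\varrho$ around these means. Let $\hat Q$ be the infimum of the lengths available to it in $\mathcal H_K$.

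**Corollary 6.1** *Assume (5.1), $Z\to Z_\infty\in(1,\infty]$ and $2\lambda h\varrho\to x<\infty$. If $Z_\infty e^{-x}<1$, then $\mathbb P(\hat Q<\infty)\to0$. If $Z_\infty e^{-x}>1$, then*
$$\frac{\hat Q-b}{Q_K^*-b}\to\frac{U(Z_\infty e^{-x})}{U(Z_\infty)}\quad\text{in probability},$$
*where the limit is read as $e^{2x}$ when $Z_\infty=\infty$.*

**Proof.** By the displacement theorem, the sample means form a Poisson process of intensity $\lambda$. Replacing $r$ by $r+\varrho$ preserves (5.1), leaves $\Lambda$ unchanged, and adds $x+o(1)$ to $\tau$. By (2.2), it multiplies $Z$ by $e^{-x+o(1)}$. Apply Theorem 5.1 to both fields. $\square$

Since $2\lambda h\varrho=\tau\varrho/r$, it is not enough for the confidence radius to be small compared with $r$. In this regime the planner matches the optimal excess length when $\varrho=o(r/\tau)$, and fails to do so when $\tau\varrho/r$ has a positive finite limit.

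## 7 Conclusion

For long crossings of a sparse Poisson field by graphs of splines with equally spaced knots, the largest admissible knot spacing is now known up to a vanishing fraction of the mean free path. The results are asymptotic, and we do not estimate their error for fields of moderate density. Two related problems are not treated here.

1. *Free knots and parametric curves.* Both add degrees of freedom to each piece. The constraints are then no longer linear in the parameters of a single graph, and the cell count of Lemma 2.4 has to be replaced.

2. *Partial vision.* Theorem 4.1 is an existence statement that uses the whole field. It remains open how far ahead a vehicle must see in order to attain the threshold of Theorem 5.1.

## References

[1] C. de Boor. *A Practical Guide to Splines*. Springer, New York, 1978.

[2] N. G. de Bruijn. On some multiple integrals involving determinants. *J. Indian Math. Soc.*, 19:133–151, 1955.

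[3] P. Calka, J. Michel, and S. Porret-Blanc. Asymptotics of the visibility function in the Boolean model. arXiv:0905.4874, 2009.

[4] S. Choudhury, S. Scherer, and J. A. Bagnell. Theoretical limits of speed and resolution for kinodynamic planning in a Poisson forest. In *Robotics: Science and Systems*, 2015.

[5] J. T. Cox and R. Durrett. Oriented percolation in dimensions $d\ge4$: bounds and asymptotic formulas. *Math. Proc. Cambridge Philos. Soc.*, 93:151–162, 1983.

[6] K. M. Day. Toeplitz matrices generated by the Laurent series expansion of an arbitrary rational function. *Trans. Amer. Math. Soc.*, 206:224–245, 1975.

[7] R. Dias, N. L. Garcia, and A. Z. Zambom. A penalized nonparametric method for nonlinear constrained optimization based on noisy data. *Comput. Optim. Appl.*, 45:521–541, 2010.

[8] R. Durrett. Oriented percolation in two dimensions. *Ann. Probab.*, 12:999–1040, 1984.

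[9] U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[10] P. Hall. *Introduction to the Theory of Coverage Processes*. Wiley, New York, 1988.

[11] S. Karaman and E. Frazzoli. High-speed flight in an ergodic forest. arXiv:1202.0253, 2012.

[12] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[13] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, second edition. Oxford University Press, 1995.

[14] Y. Mu and A. Sapozhnikov. Multi-hop visibility through the vacant set of Poissonian obstacles. arXiv:2607.29536, 2026.

[15] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, Berlin, 2008.

[16] I. J. Schoenberg. *Cardinal Spline Interpolation*. SIAM, Philadelphia, 1973.
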